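# Certifying Feasibility of Linear Systems with Unknown Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much data it takes to establish that $p$ linear equations with estimated coefficients have a solution in $d\ge p$ nonnegative unknowns. The null hypothesis is that no solution exists, and the statistic is the distance from the estimated system to infeasibility. Suppose the estimation errors are Gaussian and each column has covariance at most $\sigma^2\mathbf I_p/n$, with $\sigma$ known. We give a critical value that depends on the dimensions only through $k=d+1-p$. It is valid in finite samples, without rank conditions and under arbitrary dependence between entries. As $p\to\infty$ with $k\le p$, the test attains any prescribed power below one at distance $\epsilon$ from infeasibility once $n\epsilon^2/\sigma^2\ge(2+o(1))k\log p$. Suppose further that the error in the right-hand side has covariance $\sigma^2\mathbf I_p/n$ and is independent of the errors in the slopes. Then no test improves the constant when $k=p^{o(1)}$, or the order when $k\le p^{1-\eta}$ for a fixed $\eta>0$, even if the slopes are known. The method also yields inner confidence intervals for identified sets.

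## 1 Introduction

Let $\{Z_i\}_{i=1}^n$ be an i.i.d. sample from $P\in\mathbf P$, and let the $p\times d$ matrix $A(P)$ and the $p$-vector $\beta(P)$ both be unknown. We study the problem of testing

$$H_0:P\in\mathbf P_0\qquad\text{versus}\qquad H_1:P\in\mathbf P\setminus\mathbf P_0,\tag{1}$$

where

$$\mathbf P_0:=\{P\in\mathbf P: A(P)x=\beta(P)\text{ has no solution }x\ge0\}.$$

Bai et al. (2026) test the opposite null. Their test can refute a model, but a failure to reject does not show that the model fits. A rejection in (1) does. It can show that a treated unit lies in the convex hull of its donors, or that a parameter value belongs to an identified set, so that no further data will exclude it.

Bai et al. measure how far the origin lies outside the convex hull of the columns of $(A,-\beta)$. We measure how far it lies inside, and call this the margin. Each column may have estimation error of Euclidean size $\sigma\sqrt{p/n}$. This suggests that certifying a margin of $\epsilon$ requires $n\epsilon^2/\sigma^2$ to be of order $p$. We show that far less suffices when

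$$k:=d+1-p$$

is small. If the margin is positive, then $k-1$ is the dimension of the solution set.

Our first result concerns size. Suppose the errors are Gaussian and each column has covariance at most $\sigma^2\mathbf I_p/n$. Under the null, the estimated margin exceeds $c\sigma/\sqrt n$ with probability at most $2kc\,e^{(1-c^2)/2}$ for every $c\ge1$. For square systems, therefore, the critical value $3.28$ is valid at the 5% level in every dimension.

Our second result concerns power, and requires only sub-Gaussian errors. As $p\to\infty$ with $k\le p$, it suffices that $n\epsilon^2/\sigma^2\ge(2+o(1))k\log p$. We prove lower bounds in the Gaussian model where $\beta(P)$ is estimated with spherical error, independently of the slopes. They match the constant when $k=p^{o(1)}$ and the order when $k\le p^{1-\eta}$, and they hold even if the slopes are known. Thus, when $k=p^{o(1)}$, estimating the slopes has no first-order cost in the worst case. For square systems in this model, certification requires $n\epsilon^2/\sigma^2$ of about $2\log p$, whereas refutation requires $p^{1-o(1)}$.

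Fang et al. (2023) test the null of feasibility with known slopes. Cox, Shi and Shimizu (2025), Goff and Mbakop (2026) and Bai et al. (2026) allow unknown slopes. By Farkas' lemma, our null is itself the feasibility of a dual system, but the multipliers in that system are unrestricted. Applying the test of Bai et al. to it therefore generally requires an estimated projection and their singular value condition. The sufficient rate in their Remark 4.3 then becomes $d^3=o(n)$, up to logarithms. Budanova and Mbakop (2026) use duality for inference on the value of a linear program, and obtain uniform validity when known constraints bound the primal or dual variables. We need neither kind of restriction.

With known slopes, (1) is an intersection–union problem (Berger, 1982). With $p=1$, it is essentially the test for qualitative interaction of Gail and Simon (1985), and our statistic is the range statistic of Piantadosi and Gail (1993). The margin is a version of the distance to infeasibility of Renegar (1994). Smoothed analysis, as in Dunagan, Spielman and Teng (2011), bounds the probability that independent noise leaves such distances very close to zero. We instead bound how far arbitrarily dependent noise can move the margin.

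Section 2 gives examples, and Section 3 develops the geometry. Section 4 describes the test and states its properties. Proofs are in the Appendix.

## 2 Examples

**Example 2.1 (Sign restrictions in a square system).** In a just-identified instrumental variables model with outcome $Y$, regressors $X$ and instruments $W$, let $A(P)=E_P[WX']$ and $\beta(P)=E_P[WY]$. Rejecting (1) shows that a nonnegative coefficient vector satisfies the moment conditions. Here $k=1$, and the instruments may be arbitrarily weak.

**Example 2.2 (Synthetic parallel trends).** In Liu (2025), the columns of $A(P)$ are the donors' pre-treatment trends, $\beta(P)$ is the trend of the treated unit, and $x$ lies in the simplex. The question is whether the origin lies in the convex hull of the vectors $A_j(P)-\beta(P)$. Theorems 4.1 and 4.3 apply to the matrix with these columns, with $k=d-p$.

**Example 2.3 (Inner bounds).** In models such as that of Mogstad, Santos and Torgovitsky (2018), a target $a(P)'x$ has identified set

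$$\Theta(P):=\{a(P)'x:A(P)x=\beta(P),\ x\ge0\}.$$

A wide confidence interval may reflect either sampling error or a wide $\Theta(P)$. An interval contained in $\Theta(P)$ with high probability shows how much of the width would survive in the population.

**Remark 2.1.** A constraint that $x$ lie in a known polyhedron can be put in the form (1) by adding slack variables, splitting unrestricted variables into two nonnegative parts, and appending the known equations. The resulting errors have a singular covariance matrix, which we allow. The dimensions and the margin below then refer to the rewritten system.

## 3 A Useful Characterization of the Interior of $\mathbf C_0$

Set $m:=d+1$ and assume $k=m-p\ge1$. Identify a coefficient pair $(A,b)$ with the matrix $B:=(A,-b)$, whose columns are $B_1,\dots,B_m$. Let $\mathbf C_0$ be the set of $B$ for which $Ax=b$ has a solution $x\ge0$, and write $\|B\|:=\max_j\|B_j\|_2$.

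In this setting, the normalized domain $\mathcal H$ of Bai et al. is the unit simplex in $\mathbb R^m$. Define

$$Q(B):=\{Bw:w\in\mathcal H\},\qquad \rho(B):=\min_{\|y\|_2=1}\max_{1\le j\le m}y'B_j.$$

We call $\rho(B)$ the margin. The program that selects the direction in their test has value $\max\{-\rho,0\}$ at the estimated coefficients. The following standard facts describe positive margins (compare Renegar, 1994).

**Lemma 3.1.**

1. $|\rho(B+F)-\rho(B)|\le\|F\|$ for all $B$ and $F$.
2. If $\rho(B)>0$, then it is the radius of the largest ball centered at the origin and contained in $Q(B)$.
3. $\rho(B)>0$ if and only if $B$ is interior to $\mathbf C_0$. In that case, $\rho(B)$ is the $\|\cdot\|$-distance from $B$ to the complement of $\mathbf C_0$.

Our arguments rest on the largest weight that a solution can place on each column. If $\rho(B)>0$, define

$$s_j(B):=\max\{w_j:w\in\mathcal H,\ Bw=0\},$$

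and otherwise set $s_j(B):=0$. Let

$$\mathcal W(B):=\{w\in\mathcal H:w_j\le2s_j(B)\text{ for all }j\}.$$

**Lemma 3.2.** Suppose $\rho(B)>0$. Then:

1. $\sum_j s_j(B)\le k$.
2. If $w\in\mathcal H$ and $-Bw\in Q(B)$, then $w\in\mathcal W(B)$.
3. If $\|F\|\le a<\rho(B)$, then $s_j(B+F)\ge(1-a/\rho(B))\,s_j(B)$ for all $j$.

Part 1 is the familiar bound on the total $\ell_1$ sensitivity of a subspace; see Langberg and Schulman (2010) for this notion. It lets us replace a union bound over $m$ columns by a weighted bound of total mass $2k$. Part 3 says that the weights are multiplicatively stable. This lets us use them even when they are computed from the same noisy data, much as in adaptive data analysis (Dwork et al., 2015).

The next lemma shows that only a few components of a perturbation can reduce the margin.

**Lemma 3.3.** Suppose $\rho(B)>0$, and let $y_1,\dots,y_f$ be the outer unit normals to the facets of $Q(B)$. Then $f\le\binom mk$. Moreover, if

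$$\Delta(F):=\max_{1\le i\le f}\ \max_{w\in\mathcal W(B)}|y_i'Fw|<\rho(B),$$

then $\rho(B+F)\ge\rho(B)-\Delta(F)$.

## 4 The Test

### 4.1 Description of the Test

Let $\hat B_n$ estimate $B(P):=(A(P),-\beta(P))$, and let $\sigma>0$ be the known constant in Assumption 4.1 below. For $c\ge1$, define

$$\pi_k(c):=2kc\exp\{(1-c^2)/2\}.$$

This function decreases from $2k$ to zero. For $0<\alpha<1$, let $c_{k,\alpha}$ solve $\pi_k(c)=\alpha$. The test is

$$\phi_n:=I\{T_n>c_{k,\alpha}\},\qquad T_n:=\sqrt n\,\rho(\hat B_n)/\sigma.$$

It uses the full sample and requires no simulation. Appendix C discusses computation. We have $c_{1,0.05}\approx3.28$, and for fixed $\alpha$, $c_{k,\alpha}/\sqrt{2\log k}\to1$ as $k\to\infty$.

### 4.2 Properties of the Test

Write $G:=\sqrt n(\hat B_n-B(P))/\sigma$.

**Assumption 4.1.** $E_P[\exp(y'G_j)]\le\exp(\|y\|_2^2/2)$ for all $y\in\mathbb R^p$, $1\le j\le m$ and $P\in\mathbf P$.

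**Assumption 4.2.** The entries of $G$ are jointly Gaussian under every $P\in\mathbf P$.

Together, these say that $G$ is centered Gaussian and that each column has covariance at most $\mathbf I_p$. They do not restrict $B(P)$ or the dependence between columns.

**Theorem 4.1.** Suppose Assumptions 4.1 and 4.2 hold. Then, for all $P\in\mathbf P$ and $c\ge1$,

$$P\Big\{T_n>\frac{\sqrt n}{\sigma}\max\{\rho(B(P)),0\}+c\Big\}\le\pi_k(c).$$

In particular, $\sup_{P\in\mathbf P_0}E_P[\phi_n]\le\alpha$ for every $n$ and all $d\ge p$.

The dependence on $k$ cannot be removed. To show this, consider the *location model*, in which $\hat B_n=B+\sigma G/\sqrt n$, the law of $G$ is known, and $B$ ranges over $\mathbb R^{p\times m}$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.2.** In the location model with independent $N(0,1)$ entries of $G$, for every $c\ge0$,

$$1-\Phi(c)^k\le\sup_{B\notin\mathbf C_0}P_B\{T_n>c\}\le1-\Phi(c)^{k+1}.$$

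For $p=1$, the lower bound is the size of the range test of Piantadosi and Gail (1993). We have not determined whether it is exact for every $p$.

We now turn to power, for which Gaussianity is not needed.

**Theorem 4.3.** Suppose Assumption 4.1 holds and $\rho(B(P))>0$. Let $f\le\binom mk$ be the number of facets of $Q(B(P))$. If $c\ge0$, $0<\gamma<1$ and

$$\frac{\sqrt n\,\rho(B(P))}{\sigma}\ge c+\sqrt{2\log(4kf/\gamma)},$$

then $P\{T_n>c\}\ge1-\gamma$.

**Remark 4.1.** Under the null, $T_n\le\max_jy'G_j$ for a nonrandom unit vector $y$. The critical value $\sqrt{2\log(m/\alpha)}$ is therefore valid under Assumption 4.1 alone. By Theorem 4.3, it then suffices that $n\epsilon^2/\sigma^2\ge(2+o(1))(\sqrt k+1)^2\log p$ when $k\le p$. With Gaussian errors, $\Phi^{-1}(1-\alpha/m)$ is also valid, and it is smaller than $c_{k,\alpha}$ unless $m/k$ is large. One may use the smaller of the two.

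**Remark 4.2.** For fixed $p$ and $d$, asymptotic normality suffices and $\sigma$ may be estimated. Suppose that every subsequence of every null sequence $P_n$ has a further subsequence along which $\hat\sigma_n\to\sigma>0$ in probability and $G$ converges in distribution to a matrix satisfying Assumptions 4.1 and 4.2. By Skorokhod's representation and Lemma 3.1(1), replacing $G$ by its limit changes $T_n$ by $o_P(1)$. Apply Theorem 4.1 at $c_{k,\alpha}-\delta$ and let $\delta\downarrow0$. This shows that the test using $\hat\sigma_n$ has uniform asymptotic level $\alpha$.

### 4.3 Optimality of the Test

Consider the location model, and fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$. Call $\epsilon>0$ *detectable* if some test has level $\alpha$ over all $B\notin\mathbf C_0$ and power at least $1-\gamma$ whenever $\rho(B)\ge\epsilon$. Define

$$N^*:=\inf\{n\epsilon^2/\sigma^2:\epsilon\text{ is detectable}\}.$$

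**Assumption 4.3.** The last column of $G$ is $N(0,\mathbf I_p)$ and is independent of the other columns.

This covers both known slopes and independent $N(0,1)$ errors in all entries.

**Theorem 4.4.** Suppose Assumptions 4.1–4.3 hold in the location model.

1. If $p\to\infty$ and $\log k=o(\log p)$, then $N^*=(2+o(1))\,k\log p$.
2. For each $\eta\in(0,1)$ there is $\kappa>0$ such that, if $p\to\infty$ and $k\le p^{1-\eta}$, then eventually $\kappa k\log p\le N^*\le(2+o(1))\,k\log p$.
3. If $k\to\infty$ and $p=o(\log k)$, then $N^*=(2+o(1))\log k$ when the entries of $G$ are independent $N(0,1)$. When the slopes are known, $N^*=O(p)$.

The test $\phi_n$ attains each upper bound with constant $2+o(1)$.

Part 3 shows that estimating the slopes does matter when there are very many unknowns. We have not determined the exact order of $N^*$ between the regimes of parts 2 and 3. These results hold the margin fixed; in a given application, the margin may itself shrink as $p$ grows.

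**Remark 4.3.** Refutation is much harder when $k$ is small. Under Assumption 4.3, consider a level-$\alpha$ test of $B\in\mathbf C_0$ with power $1-\gamma$ whenever $\rho(B)\le-\epsilon$. For every $\eta\in(0,1)$, all large $p$ and every $k\ge1$, such a test requires $n\epsilon^2/\sigma^2\ge p^{1-\eta}$. This is essentially the known lower bound for testing an orthant (Blanchard, Carpentier and Gutzeit, 2018). Appendix A.7 includes a short derivation.

### 4.4 Inner Confidence Intervals

In Example 2.3, let $B_\tau(P)$ be $B(P)$ with the row $(a(P)',-\tau)$ appended, and define $\hat B_{\tau,n}$ in the same way from an estimator of $a(P)$. The error $\hat B_{\tau,n}-B_\tau(P)$ does not depend on $\tau$. With $k=d+1-p$ as before, let

$$\hat\Theta_n:=\operatorname{conv}\{\tau\in\mathbb R:\sqrt n\,\rho(\hat B_{\tau,n})/\sigma>c_{k,\alpha/2}\}.$$

**Theorem 4.5.** Suppose the error in the augmented matrix satisfies Assumptions 4.1 and 4.2. Then $P\{\hat\Theta_n\subseteq\Theta(P)\}\ge1-\alpha$ for all $P\in\mathbf P$.

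The identified set may be empty or unbounded. Theorem 4.3, applied to $B_\tau(P)$, gives a condition under which $\hat\Theta_n$ contains a given $\tau$ with high probability.

## Appendix A: Proofs of Main Results

Feasibility is invariant to rescaling, and $\rho$ is positively homogeneous. We therefore normalize $\sigma/\sqrt n=1$ and write $\hat B=B+G$, so that $T_n=\rho(\hat B)$. Total variation distance is denoted by $\mathrm{TV}$.

### A.1 Proof of Lemma 3.1

Part 1 follows from $|y'F_j|\le\|F\|$ for unit vectors $y$. Part 2 holds because $y\mapsto\max_jy'B_j$ is the support function of $Q(B)$.

For part 3, suppose $\rho(B)>0$. By part 2, the columns positively span $\mathbb R^p$, so $Bw=-B\mathbf 1$ for some $w\ge0$. Then $w+\mathbf 1$ is a strictly positive vector in $\ker B$. Dividing by its last entry gives a solution to $Ax=b$. By part 1, every matrix at distance less than $\rho(B)$ from $B$ also belongs to $\mathbf C_0$.

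Now let $B$ be arbitrary and let $y$ attain $\rho(B)$. For $t>\max\{\rho(B),0\}$, every entry of $y'(B-ty\mathbf 1')$ is negative, so $B-ty\mathbf 1'\notin\mathbf C_0$. This proves the remaining claims. ∎

### A.2 Proof of Lemma 3.2

Since $\rho(B)>0$, the matrix $B$ has rank $p$ and $\dim\ker B=k$. Among $k$-tuples in the $\ell_1$ unit ball of $\ker B$, choose $v_1,\dots,v_k$ to maximize the absolute determinant in some fixed basis. This is an Auerbach basis. By Cramer's rule, any $w$ in that ball equals $\sum_ia_iv_i$ with $|a_i|\le1$. Hence $s_j(B)\le\sum_i|v_{ij}|$, and summing over $j$ proves part 1.

For part 2, choose $\tilde w\in\mathcal H$ with $B\tilde w=-Bw$. Then $(w+\tilde w)/2\in\mathcal H\cap\ker B$, so $w_j/2\le s_j(B)$.

For part 3, we may assume $a>0$. Write $\rho=\rho(B)$ and let $w$ attain $s_j(B)$. We have $\|Fw\|_2\le a$ and $\rho(B+F)\ge\rho-a>0$. By Lemma 3.1(2), there is $\tilde w\in\mathcal H$ with

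$$(B+F)\tilde w=-\frac{\rho-a}{a}Fw.$$

The vector $(1-a/\rho)w+(a/\rho)\tilde w$ then lies in $\mathcal H\cap\ker(B+F)$. Its $j$th entry is at least $(1-a/\rho)s_j(B)$. ∎

### A.3 Proof of Lemma 3.3

Each facet contains $p$ affinely independent columns, which determine it. Thus $f\le\binom mp=\binom mk$.

Fix $u$ with $\|u\|_2\le\rho(B)-\Delta(F)$. For $w\in\mathcal W(B)$, define

$$\Psi(w):=\{\tilde w\in\mathcal H:B\tilde w=u-Fw\}.$$

We have $|y_i'(u-Fw)|\le\rho(B)$ for every $i$, and each facet hyperplane is at distance at least $\rho(B)$ from the origin. Therefore both $u-Fw$ and its negative lie in $Q(B)$. The first inclusion shows that $\Psi(w)$ is nonempty. The second, with Lemma 3.2(2), shows that $\Psi(w)\subseteq\mathcal W(B)$.

The set $\mathcal W(B)$ is nonempty, compact and convex, and $\Psi$ has convex values and a closed graph. Kakutani's theorem gives $w\in\Psi(w)$, that is, $(B+F)w=u$. Hence $Q(B+F)$ contains the ball of radius $\rho(B)-\Delta(F)$ about the origin. ∎

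### A.4 Proof of Theorem 4.1

Let $y$ attain $\rho(B)$ and set $X_j:=y'G_j$. Suppose $\rho(\hat B)>\max\{\rho(B),0\}+c$. Both $\rho(\hat B)y$ and its negative belong to $Q(\hat B)$. By Lemma 3.2(2), there is $w\in\mathcal W(\hat B)$ with $\hat Bw=\rho(\hat B)y$. It satisfies

$$w'X=\rho(\hat B)-y'Bw\ge\rho(\hat B)-\rho(B)>c.$$

Lemma B.1 bounds the probability of this event by $\pi_k(c)$. The last claim follows because $\rho(B)\le0$ under the null, by Lemma 3.1(3). ∎

### A.5 Proof of Theorem 4.2

The lower bound follows from Lemma B.2 with $F=G$ and Fatou's lemma.

For the upper bound we use the reverse Brascamp–Lieb inequality of Barthe (1998), in the following form. Let unit vectors $u_j$ and weights $\omega_j>0$ be such that $\sum_j\omega_ju_ju_j'$ is the identity on a Euclidean space $L$. Let $g:L\to[0,\infty)$ and $\psi:\mathbb R\to[0,\infty)$ be integrable and satisfy

$$g\Big(\sum_j\omega_j\theta_ju_j\Big)\ge\prod_j\psi(\theta_j)^{\omega_j}\quad\text{for all }\theta.$$

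Then $\int_Lg\ge(\int\psi)^{\dim L}$.

Let $B\notin\mathbf C_0$. After a rotation of the rows, which preserves the law of $G$, the first row of $B$ is nonpositive. Let $\xi'$ be the first row of $G$, and let $D$ consist of the other rows of $\hat B$. Condition on $D$, which is independent of $\xi$. Almost surely, $L:=\ker D$ has dimension $k+1$.

Let $\Pi$ be the orthogonal projection onto $L$. Set $\omega_j:=\|\Pi e_j\|_2^2\le1$ and $u_j:=\Pi e_j/\sqrt{\omega_j}$, omitting indices with $\omega_j=0$. Then $\sum_j\omega_ju_ju_j'=\Pi$ and $\sum_j\omega_j=k+1$. Define

$$S:=\{\Pi z:z\in\mathbb R^m,\ z\le c\mathbf 1\}.$$

If all $\theta_j\le c$, put $z_j:=\sqrt{\omega_j}\theta_j$, with $z_j:=0$ at the omitted indices. Then $z\le c\mathbf 1$, so

$$\sum_j\omega_j\theta_ju_j=\Pi z\in S,\qquad\|\Pi z\|_2^2\le\sum_j\omega_j\theta_j^2.$$

Barthe's inequality therefore applies with $g$ the standard normal density on $L$ restricted to $S$, and $\psi$ the standard normal density restricted to $(-\infty,c]$. It gives $P\{\Pi\xi\in S\mid D\}\ge\Phi(c)^{k+1}$.

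On this event, $\xi+D'v\le c\mathbf 1$ for some $v$. The vector $y=(1,v')'$ then satisfies $\max_jy'\hat B_j\le c\le c\|y\|_2$, so $\rho(\hat B)\le c$. ∎

### A.6 Proof of Theorem 4.3

Let $t:=\sqrt{2\log(4kf/\gamma)}$. For a unit vector $y$ and $w\in\mathcal W(B)$, Jensen's inequality gives

$$\exp(t\,y'Gw)\le\sum_jw_j\exp(t\,y'G_j)\le2\sum_js_j(B)\exp(t\,y'G_j).$$

By Assumption 4.1 and Lemma 3.2(1), the right side has expectation at most $2ke^{t^2/2}$. Markov's inequality and a union bound over $y=\pm y_1,\dots,\pm y_f$ yield

$$P\{\Delta(G)\ge t\}\le4kfe^{-t^2/2}=\gamma.$$

If $\Delta(G)<t$, then Lemma 3.3 gives $\rho(\hat B)>\rho(B)-t\ge c$. ∎

### A.7 Proof of Theorem 4.4 and Remark 4.3

*Upper bounds.* For $k\le p$, we have $f\le(2p)^k$ and $c_{k,\alpha}=O(\sqrt{\log(2k)})$. Theorem 4.3 gives the upper bounds in parts 1 and 2.

For part 3, fix $\delta\in(0,1)$ and a $\delta$-net $u_1,\dots,u_M$ of the unit sphere with $M\le(3/\delta)^p$. Given $\rho(B)>0$, choose $w^i\in\mathcal H$ with $Bw^i=\rho(B)u_i$. Then

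$$\rho(\hat B)\ge(1-\delta)\rho(B)-\max_i\|Gw^i\|_2.$$

By Gaussian concentration, with probability at least $1-\gamma$ the maximum is at most $\sqrt p+\sqrt{2\log(M/\gamma)}=o(\sqrt{\log k})$. The upper bound follows because $c_{k,\alpha}\sim\sqrt{2\log k}$ and $\delta$ is arbitrary.

With known slopes, $|\rho(\hat B)-\rho(B)|\le\|G_m\|_2$. Rejecting when $\rho(\hat B)>\sqrt{p/\alpha}$ gives $N^*=O(p)$, by Markov's inequality.

*Lower bounds.* Suppose two priors place probability tending to one on the null and on $\{\rho\ge\epsilon\}$, respectively. If the total variation distance between the induced laws of $\hat B$ tends to zero, then $\epsilon$ is eventually not detectable. When both priors fix the same $A$, Assumption 4.3 reduces this to a comparison of the laws of $\hat b\sim N(b,\mathbf I_p)$.

For parts 1 and 2, partition $\{1,\dots,p\}$ into blocks $I_1,\dots,I_k$ of size at least $q:=\lfloor p/k\rfloor$, and use the design of Lemma B.3.

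For part 1, fix $\delta\in(0,1)$ and let $h:=(1-\delta)\sqrt{2\log q}$. Under the alternative, set $\theta=(h-1)\mathbf 1$. Under the null, set

$$\theta=(h-1)\mathbf 1-h\sum_{i=1}^ke_{l_i},$$

where the $l_i$ are independent and uniform on $q$ fixed elements of $I_i$. By Lemma B.3, these priors have the required supports for any $\epsilon<(h-1)\sqrt k$. By Lemma B.4, the total variation distance is at most $kq^{-\delta^2/2}\to0$. Hence $N^*\ge k(h-1)^2$ eventually. Since $\log q\sim\log p$ and $\delta$ is arbitrary, part 1 follows.

For part 2, take $h$, $\nu_0$ and $\nu_1$ from Lemma B.5. Let $\theta_l=h/2+\vartheta_l$, where the $\vartheta_l$ are i.i.d. from $\nu_0$ under the null and from $\nu_1$ under the alternative. Under $\nu_1$, Lemma B.3 applies for any $\epsilon<h\sqrt k/2$. Under $\nu_0$, every block contains an entry equal to $-h/2$ with probability at least $1-k\exp(-qp^{-\eta/2})\to1$, and the system is then infeasible. Thus $N^*\ge kh^2/4$ eventually, which proves part 2.

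For part 3, let $h:=(1-\delta)\sqrt{2\log k}$. Use $B_R$ from Lemma B.2 as the null. Use $B_R+he_1e_j'$ as the alternative, with $j$ uniform on $\{1,\dots,k\}$. For large $R$, all these alternatives have margin at least $h-1$. Lemma B.4 bounds the total variation distance by $k^{-\delta^2/2}\to0$, which proves part 3.

*Remark 4.3.* Let $A=R\mathbf I_p$, repeating a column if $d>p$, and let the entries of $b$ be i.i.d. from the measures in Lemma B.5. Under $\nu_1$ the system is feasible. Under $\nu_0$, the set $S:=\{l:b_l=-h\}$ has at least $p^{1-\eta/2}/2$ elements with probability tending to one. Take

$$y:=-\frac{\mathbf 1_S}{\sqrt{|S|}}-\frac{\mathbf 1}{8p},\qquad R:=8hp^{3/2}.$$

Then $\|y\|_2\le9/8$ and $\max_jy'B_j\le-\tfrac78h\sqrt{|S|}$. Hence $\rho(B)\le-h\sqrt{|S|}/2$, and the claim follows from Lemma B.5. ∎

### A.8 Proof of Theorem 4.5

We first show that there are at most two nonrandom unit vectors $y$ such that every $\tau\notin\Theta$ satisfies $y'B_\tau\le0$ for one of them.

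If $\Theta$ is empty, take $y=(v',0)'$, where $v$ attains $\rho(B)\le0$. Otherwise $\Theta$ is a closed interval. If its upper endpoint $\bar\tau$ is finite, linear programming duality gives $v$ with $A'v\ge a$ and $b'v=\bar\tau$. Then $(-v',1)B_\tau\le0$ for all $\tau>\bar\tau$. A finite lower endpoint is handled symmetrically.

Fix one such $y$, and set $c:=c_{k,\alpha/2}$ and $X:=(\hat B_\tau-B_\tau)'y$. The vector $X$ does not depend on $\tau$. Suppose some $\tau$ satisfies $y'B_\tau\le0$ and $\rho(\hat B_\tau)>c$. Deleting a row cannot reduce the margin, so $\rho(\hat B)>c$.

There are also $w,\tilde w\in\mathcal H$ with $\hat B_\tau w=cy=-\hat B_\tau\tilde w$. Lemma 3.2(2) gives $w\in\mathcal W(\hat B)$, and $w'X=c-y'B_\tau w\ge c$. By Lemma B.1, this event has probability at most $\alpha/2$. A union bound over the two vectors and the convexity of $\Theta$ complete the proof. ∎

## Appendix B: Auxiliary Lemmas for Section 4

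**Lemma B.1.** Let $G\in\mathbb R^{p\times m}$ and $X\in\mathbb R^m$ be jointly centered Gaussian, with $\operatorname{Var}(G_j)\preceq\mathbf I_p$ and $\operatorname{Var}(X_j)\le1$ for all $j$. Let $\hat B=B+G$ for a nonrandom $B$. Then, for $c\ge1$,

$$P\{\rho(\hat B)>c\text{ and }w'X\ge c\text{ for some }w\in\mathcal W(\hat B)\}\le\pi_k(c).$$

*Proof.* By Lemma 3.2(3), $s_j$ is continuous on the open set $\{\rho>0\}$, and hence measurable. Let $a:=c-1$ and $g_j(B):=s_j(B)I\{\rho(B)>c\}$. On the event in question, Jensen's inequality gives

$$e^{ac}\le\sum_jw_je^{aX_j}\le2\sum_jg_j(\hat B)e^{aX_j}.\tag{2}$$

Define $\Gamma^j:=E[X_jG]$. By the Cauchy–Schwarz inequality, $|E[X_j\,y'G_l]|\le1$ for every unit vector $y$ and every $l$. Thus $\|\Gamma^j\|\le1$.

Exponential tilting by $aX_j$ shifts the mean of $G$ by $a\Gamma^j$ and leaves its covariance unchanged. Consequently,

$$E[g_j(\hat B)e^{aX_j}]=e^{a^2\operatorname{Var}(X_j)/2}E[g_j(\hat B+a\Gamma^j)].\tag{3}$$

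Whenever $\rho(\hat B+a\Gamma^j)>c$, apply Lemma 3.2(3) to this matrix with perturbation $-a\Gamma^j$. Since $1-a/c=1/c$, we obtain

$$g_j(\hat B+a\Gamma^j)\le c\,s_j(\hat B).\tag{4}$$

Otherwise the left side of (4) is zero, so (4) always holds.

Lemma 3.2(1) gives $\sum_js_j(\hat B)\le k$ for every realization. By (2)–(4) and Markov's inequality, the probability is at most

$$2kc\,e^{a^2/2-ac}=2kc\,e^{(1-c^2)/2}.\qquad∎$$

**Lemma B.2.** Let $v_1,\dots,v_p\in\mathbb R^p$ sum to zero and span $e_1^\perp$. For $R>0$, let $B_R$ have $k$ zero columns followed by the columns $-Re_1+R^2v_l$, $1\le l\le p$. Then $B_R\notin\mathbf C_0$, and for every fixed $F$,

$$\liminf_{R\to\infty}\rho(B_R+F)\ge\max_{j\le k}F_{1j}.$$

*Proof.* The first row of $B_R$ is nonpositive and its last entry is negative, so the system is infeasible. Let $y_R$ attain $\rho(B_R+F)$, which is at most $\|F\|$. Then

$$-R\,y_R'e_1+R^2y_R'v_l\le2\|F\|\quad\text{for all }l.$$

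Dividing by $R^2$ shows that any limit point $y$ of $y_R$ satisfies $y'v_l\le0$ for all $l$. This forces $y=\pm e_1$. Averaging over $l$ gives $y_R'e_1\ge-2\|F\|/R$. Therefore $y_R\to e_1$, and the claim follows from $\rho(B_R+F)\ge\max_{j\le k}y_R'F_j$. ∎

**Lemma B.3.** Let $I_1,\dots,I_k$ be nonempty sets that partition $\{1,\dots,p\}$. Let $0<h\le H$ and $0<\epsilon<h\sqrt k$. There are $A\in\mathbb R^{p\times(p+k-1)}$ and $b^0\in\mathbb R^p$ such that, for $B=(A,-b^0-\theta)$:

1. If $\sum_i\min_{l\in I_i}\theta_l<0$, then $B\notin\mathbf C_0$.
2. If $\theta\in[h,H]^p$, then $\rho(B)\ge\epsilon$.

*Proof.* Let $v_i:=\mathbf 1_{I_1}-\mathbf 1_{I_i}$ for $2\le i\le k$, and let $C:=H+h\sqrt k$. For $R>0$ to be chosen, set

$$A:=R(\mathbf I_p,v_2,\dots,v_k),\qquad b^0:=C\sum_{i\ge2}v_i.$$

For part 1, let $l_i$ minimize $\theta_l$ over $I_i$, and put $y:=\sum_ie_{l_i}$. Since $y'v_i=0$, we have $y'A\ge0$ and $y'(b^0+\theta)<0$. The system is therefore infeasible.

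For part 2, fix a unit vector $y$. Let $z:=\theta+h\sqrt k\,y$ and $\mu_i:=\min_{l\in I_i}z_l\le C$. The Cauchy–Schwarz inequality gives $\sum_i\mu_i\ge kh-h\sqrt k\sqrt k=0$. It follows that $z+\sum_{i\ge2}\mu_iv_i\ge0$. The identity

$$b^0+z=\Big(z+\sum_{i\ge2}\mu_iv_i\Big)+\sum_{i\ge2}(C-\mu_i)v_i$$

thus expresses $b^0+z$ as $Ax$ with $x\ge0$ and $\mathbf 1'x\le C'/R$, where $C'$ does not depend on $y$, $\theta$ or $R$. The vector $w:=(x',1)'/(1+\mathbf 1'x)$ belongs to $\mathcal H$, and

$$y'Bw=\frac{h\sqrt k}{1+\mathbf 1'x}.$$

For large $R$, this is at least $\epsilon$, uniformly in $y$ and $\theta$. ∎

The last two lemmas use standard techniques: truncated second moments (Ingster and Suslina, 2003) and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

**Lemma B.4.** If $0<\delta<1$ and $h=(1-\delta)\sqrt{2\log q}$, then

$$\mathrm{TV}\Big(N(0,\mathbf I_q),\ \frac1q\sum_{l=1}^qN(he_l,\mathbf I_q)\Big)\le q^{-\delta^2/2}.$$

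*Proof.* Let $u:=\sqrt{2\log q}$ and $g\sim N(0,\mathbf I_q)$. The likelihood ratio is $L=q^{-1}\sum_le^{hg_l-h^2/2}$. Let $\tilde L$ retain only the terms with $g_l\le u$. Then

$$E[L-\tilde L]=1-E[\tilde L]=1-\Phi(u-h)\le\tfrac12e^{-(u-h)^2/2},$$

$$\operatorname{Var}(\tilde L)\le q^{-1}e^{hu-h^2/2}=e^{-(u-h)^2/2}.$$

Hence $\tfrac12E|L-1|\le e^{-(u-h)^2/4}=q^{-\delta^2/2}$. ∎

**Lemma B.5.** For each $\eta\in(0,1)$ there is $\kappa_0>0$ such that the following holds for all large $p$. There are $h\ge\sqrt{\kappa_0\log p}$ and probability measures $\nu_1$ on $[0,h]$ and $\nu_0$ on $\{-h\}\cup[0,h]$ such that $\nu_0\{-h\}=p^{-\eta/2}$ and

$$\mathrm{TV}\big((\nu_0*N(0,1))^{\otimes p},(\nu_1*N(0,1))^{\otimes p}\big)\le\sqrt{2/p}.$$

*Proof.* Set

$$J:=\Big\lfloor\frac{\eta\log p}{2\log8}\Big\rfloor,\qquad\zeta:=8^{-6/\eta},\qquad h:=\sqrt{\zeta J/e},\qquad r:=p^{-\eta/2}.$$

Let $\lambda_0,\dots,\lambda_J$ be the values at $-h$ of the Lagrange basis polynomials for the nodes $x_i:=ih/J$. Then $\sum_i\lambda_ix_i^j=(-h)^j$ for $0\le j\le J$, and

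$$|\lambda_i|=\frac{\prod_{0\le j\le J,\,j\ne i}(J+j)}{i!(J-i)!}\le\binom{2J}{J}\binom Ji.$$

Thus $r\sum_i|\lambda_i|\le r8^J\le1$. With $\lambda_i^+:=\max\{\lambda_i,0\}$, define

$$\nu_1:=r\sum_i\lambda_i^+\delta_{x_i}+\Big(1-r\sum_i\lambda_i^+\Big)\delta_0,\qquad
\nu_0:=\nu_1+r\Big(\delta_{-h}-\sum_i\lambda_i\delta_{x_i}\Big).$$

Both are probability measures. Their $j$th moments agree for $j\le J$ and differ by at most $2h^j$ otherwise.

Divide the difference of the two convolution densities by the standard normal density, and expand it in Hermite polynomials. Orthogonality and the Cauchy–Schwarz inequality give

$$\mathrm{TV}(\nu_0*N(0,1),\nu_1*N(0,1))^2\le\sum_{j>J}\frac{h^{2j}}{j!}\le\sum_{j>J}\Big(\frac{eh^2}{j}\Big)^j\le2\zeta^{J+1}\le2p^{-3}.$$

The claim follows from subadditivity of total variation over the $p$ coordinates. ∎

## Appendix C: Computation of the Test

We have $\rho(\hat B_n)>0$ exactly when $\hat B_n$ has rank $p$ and $\hat B_nw=0$ for some $w\ge\mathbf 1$. The second condition is a linear program. If either condition fails, the test does not reject. Otherwise,

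$$\frac1{\rho(\hat B_n)}=\max\{\|y\|_2:\hat B_n'y\le\mathbf 1\}.$$

The maximum is attained at one of at most $\binom mk$ vertices, each of which solves a $p\times p$ linear system. The test is therefore computable in polynomial time for fixed $k$. For unrestricted $k$, deciding whether a convex hull contains a given ball is NP-hard (Freund and Orlin, 1985). Replacing $\rho(\hat B_n)$ by any lower bound preserves the size guarantees, although not necessarily the power guarantees.
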